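\documentclass[a4paper,12pt,headings=small,abstract]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\thf}{\boldsymbol{\theta}}
\newcommand{\xf}{\boldsymbol{\xi}}
\newcommand{\uf}{\mathbf{U}}
\newcommand{\Df}{\boldsymbol{\Delta}}
\newcommand{\Mf}{\mathbf{M}}
\newcommand{\Zf}{\mathbf{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\Large Why Do Many Local Updates Add Up to a Gradient Step?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A short proof using the Poincar\'e inequality}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Christensen and Kallsen says that a biological neural network with $d$ connections, which processes a training sample by $n$ local updates, follows the gradient flow of the loss up to an error of order $\sqrt{d/n}$. We give a short and self-contained proof in which one elementary variance inequality controls both the mean and the size of an update. The resulting constant is independent of $d$ as soon as $n$ exceeds a fixed multiple of $d$. The printed statement needs three corrections, and two examples show that none of them can be omitted.
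\end{abstract}

\section{Introduction}

An artificial neural network is trained with the gradient of a loss function at hand. A synapse in a biological neural network (BNN) has much less to go on, namely the timing of nearby spikes and a reward signal shared by the whole network. Schmidt-Hieber \cite{SH} turned this restriction into a stochastic update rule and showed that it performs a perturbed gradient step in expectation.

Our subject is the subsequent result of Christensen and Kallsen \cite[Theorem~1]{CK}: if the rule is applied many times to the same sample, then the trajectory itself approaches the gradient flow. Theirs is the only proof known to us. It takes from \cite{SH} an integration-by-parts formula, which expresses the mean update of each edge through an auxiliary random vector with a specially adapted density. It then expands the normalizing constant of this density, passes through three drift functions, and bounds the noise by its worst case. The constants in the last step \cite[(3.8)]{CK} depend on the number $d$ of edges. If this dependence is tracked, the argument gives the rate $d/\sqrt n$ rather than the stated $\sqrt{d/n}$.

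In this note we observe that no such formula for the mean is needed. The mean update is a covariance between the loss and a function of the spike times. Replacing the loss by a linear function therefore costs no more than a multiple of the standard deviation of their difference. The Poincar\'e inequality on a cube, whose proof takes a few lines, bounds this standard deviation. Since we may linearize directly at the limiting trajectory, a single comparison of drifts suffices. The same inequality bounds the noise, with the correct dependence on $d$.

The tools are not new. The update rule is a variant of the residual-feedback method of Zhang, Zhou, Ji and Zavlanos, and a recursion for the size of the updates appears both in their work \cite[Lemma~6]{ZZJZ} and in \cite{CK}. The idea of saving a factor of $d$ in the second moment by concentration of measure is taken from Shamir \cite{Shamir}. A Poincar\'e inequality is used for this purpose in \cite{ACPT}, and Ye and Chang \cite[Lemma~5]{YC} obtain the same saving for residual feedback with spherical perturbations. Like \cite{CK}, we finish with the inequalities of Gr\"onwall and Doob, as is customary for fluid limits \cite{DN}.

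Section~\ref{sec:model} recalls the model. In Section~\ref{sec:main} we state the theorem, explain the corrections to its printed form, and prove it.

\section{The Christensen--Kallsen model revisited}\label{sec:model}

The network is a directed acyclic graph with edges $\nu=1,\dots,d$, and its parameter $\thf\in\R^d$ collects the logarithms of the edge weights. We fix a training sample, which determines a loss function $L\colon\R^d\to\R$, and an initial parameter $\thf_0$. If these are random, we condition on them. The sample is processed in $n$ rounds. The spike times are modeled by independent random vectors $\uf_0,\dots,\uf_n$, each uniformly distributed on $[-A_n,A_n]^d$. With $\thf_{-1}:=\thf_0$, the update rule \cite[(3.2)]{CK} reads
\begin{equation}\label{eq:update}
\Df_\ell:=\thf_\ell-\thf_{\ell-1}=\alpha R_\ell\,\xf_\ell,\qquad \ell=1,\dots,n,
\end{equation}
where $\alpha>0$ is the learning rate,
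\[
R_\ell:=L(\thf_{\ell-1}+\uf_\ell)-L(\thf_{\ell-2}+\uf_{\ell-1}),
\qquad
\xf_\ell:=e^{-\uf_\ell}-e^{\uf_\ell},
\]
and the exponentials act componentwise. So an edge sees only its own spike time and the common scalar $R_\ell$.

The rescaled process $\Zf^n_t:=\thf_{\lfloor nt\rfloor}$, $t\in[0,1]$, is to be compared with the gradient flow
\begin{equation}\label{eq:flow}
\frac{d\Zf_t}{dt}=-\beta\nabla L(\Zf_t),\qquad \Zf_0=\thf_0,\qquad \beta:=\tfrac23A^2\alpha,
\end{equation}
where the constant $A>0$ determines the width of the spike window through
\begin{equation}\label{eq:rate}
A_n:=n^{-1/2}A.
\end{equation}

\section{Convergence from one variance inequality}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm and $\|X\|_2:=(\E|X|^2)^{1/2}$. The assumption on the loss is that of \cite{CK}, with a name given to the bound:
\begin{equation}\label{eq:ass}
|\nabla L(x)|\le G,\qquad |\nabla L(x)-\nabla L(z)|\le\lambda|x-z|\qquad\text{for all }x,z\in\R^d.
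\end{equation}

\begin{theorem}\label{thm:main}
Under \eqref{eq:rate} and \eqref{eq:ass}, the error
\[
\varepsilon_n:=\sqrt{\E\Bigl(\sup_{t\in[0,1]}|\Zf^n_t-\Zf_t|^2\Bigr)}
\]
tends to $0$ as $n\to\infty$. In fact, there are constants $c,K<\infty$, depending only on $\alpha,A,\lambda,G$, such that
\begin{equation}\label{eq:main}
\varepsilon_n\le c\,\sqrt{\frac dn}\;\max\Bigl\{1,\frac{Kd}{n}\Bigr\}^{(n-1)/2}\qquad\text{for all }n,d\ge1.
\end{equation}
In particular, $\varepsilon_n\le c\sqrt{d/n}$ whenever $n\ge Kd$.
\end{theorem}

The last factor in \eqref{eq:main} is at most $e^{Kd/2}$. For a given network, the bound $\varepsilon_n\le c'\sqrt{d/n}$ therefore holds for every $n\ge1$, with $c'=ce^{Kd/2}$.

This is \cite[Theorem~1]{CK} with three corrections. First, \cite[(3.3)]{CK} has the exponent $-1/3$ in \eqref{eq:rate}, while the proof there uses $-1/2$. Second, $G$ is not listed there among the quantities on which $c$ depends. Third, the last factor in \eqref{eq:main} is absent. It matters only for $n<Kd$, where $\sqrt{d/n}$ is bounded away from zero anyway. Lemma~\ref{l:examples} shows that the theorem becomes false if any one of these corrections is undone, and that the rate $\sqrt{d/n}$ is optimal.

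\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $a:=A_n$ and let $C$ denote constants that depend only on $\alpha,A,\lambda,G$. Let $(\uf,\xf)$ be a copy of $(\uf_1,\xf_1)$. The components $\xi_\nu=-2\sinh U_\nu$ are independent, centered and bounded in modulus by $\sigma:=2\sinh(A)/\sqrt n$. We use twice that
\begin{equation}\label{eq:P}
\|f(\uf)-\E f(\uf)\|_2\le a\max_{[-a,a]^d}|\nabla f|,\qquad f\in C^1(\R^d),
\end{equation}
see Lemma~\ref{l:poincare} below.

\emph{The mean of an update.} Let $\F_\ell$ be generated by $\uf_0,\dots,\uf_\ell$. The second term of $R_\ell$ is $\F_{\ell-1}$-measurable, so
\[
\E(\Df_\ell\mid\F_{\ell-1})=m(\thf_{\ell-1}),\qquad m(x):=\alpha\,\E\bigl(L(x+\uf)\,\xf\bigr).
\]
Fix $x,z\in\R^d$ and set $f(u):=L(x+u)-\langle\nabla L(z),u\rangle$. By independence of the components,
\[
m(x)+\alpha\kappa\nabla L(z)=\alpha\,\E\bigl(f(\uf)\,\xf\bigr),\qquad \kappa:=\E(2U_1\sinh U_1).
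\]
On the cube we have $|\nabla f|\le\lambda(|x-z|+a\sqrt d)$. For any unit vector $v$, the variable $\langle v,\xf\rangle$ is centered with variance at most $\sigma^2$. Hence Cauchy--Schwarz and \eqref{eq:P} give
\[
\bigl|\E\bigl(f(\uf)\,\xf\bigr)\bigr|=\max_{|v|=1}\Cov\bigl(f(\uf),\langle v,\xf\rangle\bigr)\le\sigma a\lambda\bigl(|x-z|+a\sqrt d\bigr).
\]
Here $\sigma a\le C/n$. Moreover, $|n\alpha\kappa-\beta|\le C/n$ because $\E U_1^2=a^2/3$ and $|\sinh u-u|\le C|u|^3$ on $[-A,A]$. Thus
\begin{equation}\label{eq:mean}
|n\,m(x)+\beta\nabla L(z)|\le C\bigl(|x-z|+\sqrt{d/n}\bigr).
\end{equation}

\emph{The size of an update.} The function $\bar L(x):=\E L(x+\uf)$ is $G$-Lipschitz. Since $\uf_\ell$ is independent of $\thf_{\ell-1}$, inequality \eqref{eq:P} yields $\|L(\thf_{\ell-1}+\uf_\ell)-\bar L(\thf_{\ell-1})\|_2\le aG$ for $\ell\ge0$. Applying this to both terms of $R_\ell$, we get $\|R_\ell\|_2\le G(2a+\|\Df_{\ell-1}\|_2)$, where $\Df_0=0$. Put $K:=(4\alpha G\sinh A)^2$ and $r:=\sqrt{Kd/n}=2\alpha G\sigma\sqrt d$. From \eqref{eq:update} and $|\xf_\ell|\le\sigma\sqrt d$ we obtain, by iteration,
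\begin{equation}\label{eq:size}
\|\Df_\ell\|_2\le\frac r2\bigl(2a+\|\Df_{\ell-1}\|_2\bigr)\le2a\sum_{j=1}^{\ell}\frac{r^j}{2^j}\le2a\max\{r,r^n\}.
\end{equation}

\emph{Summing the updates.} Consider the martingale $\Mf_\ell:=\sum_{j=1}^\ell(\Df_j-m(\thf_{j-1}))$ and its maximum $M^*:=\max_{\ell\le n}|\Mf_\ell|$. With $\tau:=\lfloor nt\rfloor/n$ we have
\[
\Zf^n_t-\Zf_\tau=\Mf_{\lfloor nt\rfloor}+\int_0^\tau\bigl(n\,m(\Zf^n_s)+\beta\nabla L(\Zf_s)\bigr)\,ds
\]
and $|\Zf_t-\Zf_\tau|\le\beta G/n$. By \eqref{eq:mean} and Gr\"onwall's inequality, applied to each path,
\[
\sup_{t\in[0,1]}|\Zf^n_t-\Zf_t|\le C\bigl(M^*+\sqrt{d/n}\bigr).
\]
Doob's inequality, orthogonality of martingale increments and \eqref{eq:size} give
\[
\|M^*\|_2\le2\Bigl(\sum_{\ell=1}^n\|\Df_\ell\|_2^2\Bigr)^{1/2}\le4A\max\{r,r^n\}.
\]
As $r=\sqrt{Kd/n}$, this proves \eqref{eq:main}.
\end{proof}

The following is the classical Poincar\'e inequality on a cube, with a non-optimal constant and its standard proof.

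\begin{lemma}\label{l:poincare}
If $\uf$ is uniformly distributed on $[-a,a]^d$ and $f\in C^1(\R^d)$, then $\Var f(\uf)\le a^2\,\E|\nabla f(\uf)|^2$.
\end{lemma}

\begin{proof}
For $d=1$ and an independent copy $U'$ of $U$, Cauchy--Schwarz gives
\[
\Var f(U)=\tfrac12\E\bigl(f(U)-f(U')\bigr)^2\le\tfrac12\E|U-U'|\int_{-a}^af'(u)^2\,du=\tfrac23a^2\,\E f'(U)^2.
\]
For $d>1$ write $\Var f(\uf)=\E\Var(f(\uf)\mid U_d)+\Var\E(f(\uf)\mid U_d)$. By induction, the first term is at most $a^2\sum_{\nu<d}\E(\partial_\nu f(\uf))^2$. By the case $d=1$ and Jensen's inequality, the second is at most $a^2\,\E(\partial_df(\uf))^2$.
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete. Our last lemma serves only to justify the form of the statement. Its first part concerns the rate, the role of $G$ and the exponent in \eqref{eq:rate}. Its second part shows that, for every fixed $n$, the right-hand side of \eqref{eq:main} grows with the correct power of $d$.

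\begin{lemma}\label{l:examples}
Let $\alpha,A>0$ and $\thf_0=0$.
\begin{enumerate}
\item The loss $L(x)=Gx_1$ satisfies \eqref{eq:ass} for every $\lambda\ge0$, and $\varepsilon_n\ge\beta G\sqrt{(d-1)/n}$. If \eqref{eq:rate} is replaced by $A_n=n^{-1/3}A$, then $\varepsilon_n\ge\beta G(n^{1/3}-1)$.
\item The loss $L(x)=\sqrt{1+|x|^2}$ satisfies \eqref{eq:ass} with $G=\lambda=1$, and for each fixed $n$ we have $\liminf_{d\to\infty}d^{-n/2}\varepsilon_n>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Here $\Zf_1=(-\beta G,0,\dots,0)$ and $\Delta_{\ell,\nu}=\alpha G(U_{\ell,1}+Y_\ell)\xi_{\ell,\nu}$ with an $\F_{\ell-1}$-measurable $Y_\ell$. Recall that $|\sinh u|\ge|u|$. For $\nu\ge2$, the $\Delta_{\ell,\nu}$ are therefore martingale differences with second moment at least $\alpha^2G^2\cdot\frac13A_n^2\cdot\frac43A_n^2=(\beta G/n)^2$. Summing over $\ell$ and $\nu\ge2$ gives the first bound. For the second, note that $\E\Delta_{\ell,1}\le-\frac23\alpha GA_n^2$. So $A_n=n^{-1/3}A$ leads to $\E\theta_{n,1}\le-\beta Gn^{1/3}$.

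2. The gradient of $L$ has norm at most $1$, the Hessian has eigenvalues in $(0,1]$, and $\Zf\equiv0$. Write $X\asymp d^p$ if both $|X|/d^p$ and its reciprocal are bounded in probability as $d\to\infty$. It suffices to show $|\thf_\ell|\asymp d^{\ell/2}$ for $\ell=1,\dots,n$. The law of large numbers gives $|\uf_\ell|\asymp\sqrt d$ and $|\xf_\ell|\asymp\sqrt d$, and the central limit theorem gives $|\uf_\ell|^2-|\uf_{\ell-1}|^2\asymp\sqrt d$. For $\ell=1,2$ we have
\[
R_\ell=\frac{|\thf_{\ell-1}|^2+2\langle\thf_{\ell-1},\uf_\ell\rangle+|\uf_\ell|^2-|\uf_{\ell-1}|^2}{L(\thf_{\ell-1}+\uf_\ell)+L(\uf_{\ell-1})}.
\]
Hence $R_1\asymp1$ and $|\thf_1|\asymp\sqrt d$. Given $\thf_1$, the term $\langle\thf_1,\uf_2\rangle$ is centered with variance $A_n^2|\thf_1|^2/3$, so $|\thf_1|^2\asymp d$ dominates the numerator of $R_2$. Hence $R_2\asymp\sqrt d$ and $|\thf_2|\asymp d$. For $\ell\ge3$ we use $|x|\le L(x)\le|x|+1$ to get
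\[
\bigl|R_\ell-|\thf_{\ell-1}|\bigr|\le|\thf_{\ell-2}|+2A_n\sqrt d+2.
\]
By induction, $R_\ell\asymp d^{(\ell-1)/2}$ and thus $|\thf_\ell|\asymp d^{\ell/2}$.
\end{proof}

\end{document}
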